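\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dr}{\mathbb{D}_t}
\newcommand{\opt}{\phi^{opt}}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{Dynamic Product Assembly with Buffers\\ Logarithmic in Product Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the assembly plant of Neely and Huang, which buys $M$ types of raw materials and prices $K$ types of products. Supply and demand states are i.i.d.\ over slots with an unknown distribution, and the demand functions are known. Suppose each product uses at most $d$ types of materials, and measure each buffer in multiples of the largest one-slot flow of its material. We give a policy that earns at least a fraction $1-\epsilon$ of the optimal infinite-buffer time average profit, using buffers of size $(\ln d+\ln(2+\ln d)+2)/\epsilon+3$. This size does not depend on $M$, $K$, the prices, the profit margins or the arrival rates. The bound is sharp in the worst case as $d$ grows, including its leading constant. With unit flows and buffers of size $b$, the best fraction that causal policies can guarantee is $\exp(-(\ln d+O(\ln\ln d))/b)$, uniformly over $b\ge1$ and $d\ge3$. By contrast, the algorithm of Neely and Huang can require buffers of size $\Omega(d/\epsilon)$.
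\end{abstract}

\section{Introduction}

This paper asks how much storage a large assembly plant needs in order to earn nearly all of its achievable profit. We use the model of Neely and Huang \cite{NH}. A plant keeps $M$ types of raw materials in separate buffers and assembles $K$ types of products from them. On each slot it observes a supply state and a demand state, buys materials, and posts prices. Throughout the paper these states are i.i.d.\ over slots. Let $\opt$ be the largest time average profit that is possible with infinite buffers.

The main theorem of \cite{NH} (Theorem 3 there) concerns a Joint Purchasing and Pricing algorithm (JPP) with a parameter $V$. Without knowing the state distribution, JPP earns at least $\opt-B/V$ with buffers of size $O(V)$. Here $B$ is half the sum, over all $M$ materials, of the squared bounds on the one-slot flows. JPP avoids the exponential computation of dynamic programming, but the size of the plant reappears in its storage requirement. This is not an artifact of the analysis. We show that for one product made of $d$ parts, JPP needs buffers of size $\Omega(d/\epsilon)$ to earn $(1-\epsilon)\opt$. Moreover, an additive guarantee says little when margins are thin or sales are rare, since $B/V$ can then exceed $\opt$.

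We replace the additive loss by a multiplicative one and find its optimal worst-case size. Suppose each product uses at most $d$ types of materials, and at most $\Delta_m$ units of material $m$ can be bought or requested on one slot. For every integer $b\ge1$, our policy uses buffers of size $(b+2)\Delta_m-2$ and has time average profit at least
\begin{equation}\label{eq:intro}
e^{-\Gamma_d/b}\,\opt,\qquad\text{where }\ \Gamma_d\le\ln d+\ln(2+\ln d)+2 .
\end{equation}
It does not know the state distribution, and it needs no assumption of concavity, non-degeneracy or minimum margin. For a fixed plant it keeps the $O(1/\epsilon)$ buffers and the $O(1/\epsilon^2)$ convergence time of JPP. For a product with $1000$ parts and unit flows, buffers of size $1010$ give $99\%$ of $\opt$, while JPP can require $97{,}000$.

We also prove a converse. For all $b\ge1$ and $d\ge3$ there is a plant with unit flows on which no causal policy with buffers of size $b$, even one that knows the distribution, earns more than $\exp(-(\ln d-O(\ln\ln d))/b)\,\opt$. The optimal guarantee is therefore $d^{-(1+o(1))/b}$ as $d\to\infty$, over the whole range of buffer sizes.

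Prior work on this type of model mostly uses the drift-plus-penalty method \cite{GNT}. Work in \cite{HNproc} extends the additive guarantee of \cite{NH} to general processing networks, and \cite{KQ} gives additive guarantees for closed networks. Work in \cite{HNlag,HLH} reduces backlog to a polylogarithmic function of $1/\epsilon$ when the dual function has a sharp optimum. The constants in these last results depend on the geometry of the instance. Our question is complementary, since we ask for one bound that holds for all plants of all sizes.

Multiplicative guarantees with known statistics are available for a single good \cite{KSSW,Cohen} and for closed vehicle networks \cite{BFL}. In those models a sale does not need several stocks to be available at once. For a Brownian model of one product with many components, \cite{Meijer} shows that the largest component backlog grows logarithmically in the number of components. This is the closest precedent we know for the logarithm in (\ref{eq:intro}). Without replenishment, a factor of order $d^{1/b}$ is known for packing programs with $d$ nonzero entries per column \cite{BKNS}, and a ratio $1-O(\sqrt{(\log d)/b})$ is known for online packing in random order \cite{KRTV}. We are not aware of an earlier bound of the form (\ref{eq:intro}) for a replenished assembly network, or of a matching converse.

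Our policy builds on several familiar ideas. Scaling down a fractional solution and removing the requests that do not fit is the method of alterations and contention resolution \cite{BKNS,FSZ}. Averaging the decisions of a dual subgradient method is standard \cite{NO}, as is drawing a random past iterate \cite{CCG}. Learning a multiplier apart from the physical queues appears in \cite{HNlag,HLH}. We combine these with an accounting of each product's profit at average material cost, which makes the guarantee insensitive to margins, and with a Lyapunov function that controls each material separately although sales couple the queues.

The policy has two costs relative to JPP. It stores past multipliers, and we prove no profit guarantee for the non-i.i.d.\ processes that \cite{NH} also treats. On a particular plant the additive bound of \cite{NH} may also be the better of the two.

The next section gives the model. Section \ref{sec:rules} describes the profit of stationary rules. Section \ref{sec:alg} develops the policy and proves (\ref{eq:intro}). Section \ref{sec:lower} proves the converse and the lower bound for JPP.

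\section{System Model}\label{sec:model}

Time is slotted, with $t\in\{0,1,2,\ldots\}$. Let $Q_m(t)$ be the integer inventory of material $m$. One unit of product $k$ requires $\beta_{mk}$ units of material $m$, a non-negative integer, and costs $\alpha_k\ge0$ to assemble. We write $m\sim k$ when $\beta_{mk}>0$, and put $\beta_k=(\beta_{1k},\ldots,\beta_{Mk})$. Each product uses at least one and at most $d$ types of materials, where $d\le M$.

\subsection{Pricing and Purchasing}

On slot $t$ the plant observes $\omega(t)=(X(t),Y(t))$, the supply and demand states. These pairs are i.i.d.\ over slots and take values in a countable set.

For each product the plant chooses an offer variable $Z_k(t)\in\{0,1\}$ and a price $P_k(t)$ in a compact set $\mathcal P_k\subset[0,\infty)$. The demand $D_k(t)$ is a non-negative integer. Given the past, the current state and the current decisions, its mean is $F_k(P_k(t),Y(t))$. The function $F_k$ is known and is continuous in the price.

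The supply state lists a unit cost $x_m(t)\ge0$ and an available amount $s_m(t)$ for each material. The plant buys an integer vector $A(t)$ in the set $\mathcal A(X(t))$ defined by
\[
0\le A_m(t)\le\min[A_{m,max},s_m(t)],\qquad \sum_m x_m(t)A_m(t)\le c_{max}.
\]
A feasible purchase remains feasible if some of its entries are set to zero.

The plant sells integer amounts $0\le\tilde D_k(t)\le Z_k(t)D_k(t)$, subject to $\sum_k\beta_k\tilde D_k(t)\le Q(t)$. Its inventory and its profit are given by
\[
Q(t+1)=Q(t)-\sum_k\beta_k\tilde D_k(t)+A(t),\qquad
\phi(t)=\sum_k(P_k(t)-\alpha_k)\tilde D_k(t)-x(t)\cdot A(t).
\]
A policy is \emph{causal} if it does not use future states or demands. We write $\E_t$ for expectation given everything that happens before slot $t$. This conditioning includes $Q(t)$ but not $\omega(t)$.

\subsection{Units}

Let $\Delta_m\ge1$ be a known integer such that, for all states and decisions,
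\begin{equation}\label{eq:Delta}
A_m(t)\le\Delta_m,\qquad \sum_k\beta_{mk}D_k(t)\le\Delta_m .
\end{equation}
In the notation of \cite{NH} one can always take $\Delta_m=\max[A_{m,max},\mu_{m,max}]$. A smaller value is possible when the products that share a material are not all requested on the same slot. A plant has \emph{unit flows} if (\ref{eq:Delta}) holds with every $\Delta_m=1$. Put $G=\sum_m\Delta_m^2$, so that $G\ge M$.

We choose the unit of money so that every selling price, and every unit cost at which a purchase is feasible, is at most $1$. This is possible because such costs are at most $c_{max}$. It has no effect on ratios of profits.

\section{Characterizing the Profit of Stationary Rules}\label{sec:rules}

A \emph{rule} is a possibly randomized map from the current state $\omega$ to a decision $(A,Z,P)$. It ignores the inventory. For a given rule, define
\begin{align*}
a_m&=\E[A_m], & f_k&=\E[Z_kF_k(P_k,Y)], & R_k&=\E[Z_k(P_k-\alpha_k)F_k(P_k,Y)],\\
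\mu&=\textstyle\sum_k\beta_kf_k, & v&=a-\mu, & \varphi&=\textstyle\sum_kR_k-\E[x\cdot A].
\end{align*}
Thus $\varphi$ is the mean profit and $v$ is the mean net inflow when all demands for offered products are met. Note that $R_k\le f_k$ and $\sum_{k\sim m}f_k\le\mu_m\le\Delta_m$.

We use the following characterization from \cite[Theorem 1 and Corollary 1]{NH}. The value $\opt$ is the maximum of $\varphi$ over all rules with $v\ge0$. This maximum is attained by a rule with $v=0$. No causal policy with finite expected initial inventory has a larger limiting time average expected profit.

\begin{lem}[A Bounded Multiplier]\label{lem:mult}
There is a vector $\lambda^*\in[0,1]^M$ such that every rule has
\[
\gamma:=\opt-\varphi-\lambda^*\cdot v\ \ge\ 0 .
\]
\end{lem}

\begin{proof}
Take a rule and process the materials in turn. If currently $\mu_m>a_m$, retain the offers of the products $k\sim m$ only with probability $a_m/\mu_m$. This removes the deficit of material $m$, increases no other deficit, and lowers $\varphi$ by at most $\mu_m-a_m$. The final rule has $v\ge0$. Hence the original rule satisfies
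\[
\min_{\lambda\in[0,1]^M}(\varphi+\lambda\cdot v)=\varphi-\sum_m(\mu_m-a_m)^+\le\opt .
\]
The pairs $(\varphi,v)$ form a bounded convex set, because rules can be mixed. Apply the minimax theorem to its closure and the cube $[0,1]^M$.
\end{proof}

We call $\gamma$ the \emph{gap} of the rule. We next divide the profit of a rule among its products. Let $c_m=\E[x_mA_m]/a_m\in[0,1]$ be the average unit cost of material $m$, with $c_m=0$ if $a_m=0$. Define
\[
W_k=R_k-f_k\,\beta_k\cdot c\ \le\ f_k .
\]
The next lemma shows that a nearly optimal, nearly balanced rule cannot offset large losses on some products by large gains on others.

\begin{lem}[Profit by Product]\label{lem:W}
Every rule satisfies
\[
\sum_kW_k\ge\opt-\gamma-\|v\|_1,\qquad \sum_kW_k^+\le\opt+\|v\|_1 .
\]
\end{lem}

\begin{proof}
We have $\sum_kW_k=\varphi+c\cdot v$ and $\|c-\lambda^*\|_\infty\le1$, which gives the first bound.

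For the second, form a new rule that offers only the products with $W_k>0$. Its consumption of material $m$ is $\vartheta_m\mu_m$ for some $\vartheta_m\in[0,1]$. Let it carry out each purchase of material $m$ with probability $\vartheta_m$, independently of the state. Its mean spending is $\sum_mc_m\vartheta_ma_m$, and its net inflow is $v'_m=\vartheta_mv_m$. If $\varphi'$ is its profit, Lemma \ref{lem:mult} gives
\[
\sum_kW_k^+=\varphi'+c\cdot v'\le\opt+\|v'\|_1\le\opt+\|v\|_1 .\qedhere
\]
\end{proof}

\section{A Gated Purchasing and Pricing Algorithm}\label{sec:alg}

The algorithm lets a rule propose decisions, and a \emph{gate} then cancels some of them. We first analyze the gate for an arbitrary rule and then show how to learn a good rule.

Fix an integer $b\ge1$ and define
\begin{equation}\label{eq:params}
\ell=1+\ln d,\qquad \sigma=\frac1{1+d\ell},\qquad \rho=\sigma^{1/b},\qquad
\Gamma_d=\Big(1+\frac1\ell\Big)\ln(1+d\ell).
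\end{equation}
Then $\sigma\le1/2$. Also $\ln(1+d\ell)\le\ln d+\ln(1+\ell)\le2\ell$, which gives the bound on $\Gamma_d$ in (\ref{eq:intro}).

Call material $m$ \emph{low} if $Q_m(t)\le\Delta_m-1$, and \emph{full} if $Q_m(t)\ge(b+1)\Delta_m-1$. It cannot be both. Let $1_m(t)$ be the indicator that $m$ is low. The gate acts on a proposed decision as follows.
\begin{itemize}
\item It cancels the purchase of each full material and makes the other proposed purchases.
\item It tosses a coin with success probability $\rho$. On failure it offers nothing. On success it offers, at the proposed price, each proposed product that has no low material.
\end{itemize}
All demands for offered products are then met. It is important below that cancellations do not depend on the current state $\omega(t)$.

\subsection{Deterministic Queue Bounds}

Put $Q_{m,max}=(b+2)\Delta_m-2$. For unit flows this equals $b$.

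\begin{lem}[Finite Buffers]\label{lem:queue}
If $0\le Q_m(0)\le Q_{m,max}$ for all $m$, then under the gate these bounds hold on every slot, and there is always enough inventory to meet all demands for offered products.
\end{lem}

\begin{proof}
A low material is not consumed. Any other material has at least $\Delta_m$ units in stock, which suffices by (\ref{eq:Delta}). Material $m$ is bought only when $Q_m(t)\le Q_{m,max}-\Delta_m$.
\end{proof}

\subsection{Lyapunov Drift}

For a function $J$ of the inventory, write $\Dr J=\E_t[J(Q(t+1))-J(Q(t))]$. For each material define
\[
\psi_m(q)=\rho^{(q_m-\Delta_m+1)/\Delta_m},\qquad
\Psi_m(q)=\frac{\Delta_m}{1-\rho}\,\psi_m(q)+\sigma q_m .
\]
We have $\psi_m\le1/\rho\le1/\sigma$ and $1-\rho\ge(1-\sigma)/b\ge1/(2b)$. Using $\frac1{\rho(1-\rho)}=\frac1\rho+\frac1{1-\rho}$, we find that within the buffers
\begin{equation}\label{eq:Psibound}
0\le\Psi_m\le\Delta_m(1/\sigma+4b).
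\end{equation}
In the next two lemmas, the proposal on slot $t$ comes from a rule that is determined before slot $t$. The symbols $a,f,\mu,v,c,W,\gamma$ refer to that rule.

\begin{lem}[Shortage of One Material]\label{lem:short}
For every material $m$,
\begin{equation}\label{eq:short}
\mu_m1_m(t)\le\frac{1-\rho}{d\ell}\,\mu_m+\frac{|v_m|-\Dr\Psi_m}{1-\rho\sigma}.
\end{equation}
\end{lem}

\begin{proof}
Drop the subscript $m$, and write $\psi=\psi_m(Q(t))$. Let $A,U\in[0,\Delta]$ be the amounts actually bought and consumed. The numbers $\rho^{A/\Delta}-1$ and $\rho^{-U/\Delta}-1$ have a non-positive product. Together with convexity of the exponential, this gives
\[
\rho^{(A-U)/\Delta}-1\le(\rho^{A/\Delta}-1)+(\rho^{-U/\Delta}-1)
\le\frac{1-\rho}{\Delta}\Big(\frac U\rho-A\Big).
\]
Therefore
\[
\Dr\Psi\le(\psi-\rho\sigma)\frac{\E_tU}{\rho}-(\psi-\sigma)\E_tA .
\]
Whatever the inventories of the other materials, $0\le\E_tU\le\rho\mu$. There are three cases.
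\begin{itemize}
\item If the material is full, then $A=0$ and $\psi\le\sigma$. So $\Dr\Psi\le\sigma(1-\rho)\mu$.
\item If it is neither full nor low, then $\E_tA=a$ and $\sigma\le\psi\le1$. So
$\Dr\Psi\le(\psi-\rho\sigma)\mu-(\psi-\sigma)a\le\sigma(1-\rho)\mu+|v|$.
\item If it is low, then $U=0$, $\E_tA=a$ and $\psi\ge1$. So $\Dr\Psi\le-(1-\sigma)a\le-(1-\sigma)\mu+|v|$.
\end{itemize}
In all cases $\Dr\Psi\le\sigma(1-\rho)\mu-(1-\rho\sigma)\mu1_m(t)+|v|$. Rearrange, and use $\sigma/(1-\rho\sigma)\le\sigma/(1-\sigma)=1/(d\ell)$.
\end{proof}

\subsection{Computing the Profit}

Define the \emph{error} of a rule by $\varepsilon=\gamma+4\|v\|_1$. In the rest of Section \ref{sec:alg}, $C$ denotes a constant that is bounded by a fixed polynomial in $G$ and may change from line to line.

\begin{lem}[Profit Under the Gate]\label{lem:profit}
There is a function $J$ that depends on the rule, and a function $J_0$ that does not, such that $|J|,|J_0|\le Cb$ within the buffers and
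\begin{align}
\E_t\phi(t)+\Dr J&\ge e^{-\Gamma_d/b}\opt-\varepsilon,\label{eq:main}\\
\E_t\phi(t)+\Dr J_0&\ge\opt-2G\varepsilon-4G^2(1-\rho).\label{eq:crude}
\end{align}
\end{lem}

Inequality (\ref{eq:main}) is the main estimate. The cruder inequality (\ref{eq:crude}) is used only in the early slots, when the rule changes often.

\begin{proof}
Because cancellations do not depend on $\omega(t)$, the expected spending on material $m$ is $c_m\E_tA_m(t)$. Hence
\[
\E_t\big[\phi(t)+c\cdot(Q(t+1)-Q(t))\big]=\rho\sum_kW_k\prod_{m\sim k}(1-1_m(t))
\ge\rho\sum_kW_k-\rho\sum_mw_m1_m(t),
\]
where $w_m=\sum_{k\sim m}W_k^+$. We have $w_m\le\mu_m$, and Lemma \ref{lem:W} gives $\sum_mw_m\le d(\opt+\|v\|_1)$. Put
\[
\kappa_m=\frac{\rho w_m}{\mu_m(1-\rho\sigma)}\in[0,2],\qquad J(q)=c\cdot q-\sum_m\kappa_m\Psi_m(q),
\]
with $\kappa_m=0$ if $\mu_m=0$. Multiply (\ref{eq:short}) by $\rho w_m/\mu_m$ and sum over the materials with $\mu_m>0$. With Lemma \ref{lem:W} this yields
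\begin{align*}
\E_t\phi(t)+\Dr J&\ge\rho(\opt-\gamma-\|v\|_1)-\frac{\rho(1-\rho)}{\ell}(\opt+\|v\|_1)-2\|v\|_1\\
&\ge\rho\Big(1-\frac{1-\rho}{\ell}\Big)\opt-\varepsilon .
\end{align*}
By concavity, $1-(1-\rho)/\ell\ge\rho^{1/\ell}$. Since $\rho^{1+1/\ell}=e^{-\Gamma_d/b}$ and $\opt\ge0$, this proves (\ref{eq:main}).

For (\ref{eq:crude}), note that without cancellations $\phi(t)+\lambda^*\cdot(Q(t+1)-Q(t))$ would have mean $\opt-\gamma$. Each unit not bought and each product not sold lowers this quantity by at most $1$. Let $N$ be the conditional mean of the total material that the cancelled sales would have used. The mean number of cancelled sales is at most $N$. The mean number of units not bought is
\[
\sum_mv_m+N-\sum_m\E_t[Q_m(t+1)-Q_m(t)].
\]
It follows that
\[
\E_t\big[\phi(t)+(\lambda^*-\mathbf 1)\cdot(Q(t+1)-Q(t))\big]\ge\opt-\gamma-\|v\|_1-2N .
\]
If $f_k>0$, then $\|\beta_k\|_1\le G$ by (\ref{eq:Delta}). Thus
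\[
N\le G\sum_kf_k\Big(1-\rho+\sum_{m\sim k}1_m(t)\Big)\le G\sum_m\mu_m\big(1-\rho+1_m(t)\big).
\]
Now apply (\ref{eq:short}) and $\sum_m\mu_m\le G$. This gives (\ref{eq:crude}) with
\[
J_0(q)=(\lambda^*-\mathbf 1)\cdot q-\frac{2G}{1-\rho\sigma}\sum_m\Psi_m(q).
\]
The bounds on $|J|$ and $|J_0|$ follow from (\ref{eq:Psibound}) and $1/\sigma\le2G^2$.
\end{proof}

\subsection{The Algorithm}

For $\lambda\in\mathbb R^M$, let $\mathcal R(\lambda)$ be the rule that does the following, with ties broken in a fixed way.
\begin{align*}
&\text{Choose }A\in\mathcal A(X)\text{ to maximize }(\lambda-x)\cdot A.\\
&\text{For each $k$, choose }(Z_k,P_k)\text{ to maximize }Z_k(P_k-\alpha_k-\beta_k\cdot\lambda)F_k(P_k,Y).
\end{align*}
These are the optimization problems of JPP, in which $\lambda_m$ is $(\theta_m-Q_m(t))/V$ for a constant $\theta_m$. Let $v(\lambda,\omega)=A-\sum_k\beta_kZ_kF_k(P_k,Y)$ for the decision of $\mathcal R(\lambda)$ in state $\omega$. The plant can compute this vector without carrying out the decision.

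Divide time into frames $j=0,1,2,\ldots$, where frame $j$ starts on slot $2^j-1$ and has $n_j=2^j$ slots.

\medskip
\noindent\emph{\underline{Gated Purchasing and Pricing Algorithm (GPP)}:} Set $\lambda=0$ at the start of each frame. On each slot $t$ of frame $j$, observe $\omega(t)$ and do the following.
\begin{enumerate}
\item \emph{Proposal:} Draw $\hat\lambda$ uniformly from the $n_{j-1}$ vectors recorded in frame $j-1$, and propose the decision of $\mathcal R(\hat\lambda)$ in state $\omega(t)$. In frame $0$, propose to do nothing.
\item \emph{Gating:} Pass the proposal through the gate and carry out the result.
\item \emph{Learning:} Record $\lambda$, and then replace it by $\lambda-v(\lambda,\omega(t))/\sqrt{n_j}$.
\end{enumerate}

On each slot GPP solves the JPP problems twice, and it stores the vectors of two frames. Given the history before frame $j\ge1$, all proposals in that frame come from one rule, namely the uniform mixture of the rules recorded in frame $j-1$. Let $\varepsilon_j$ be the error of this mixture.

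\begin{lem}[Learning Error]\label{lem:learn}
For all $j\ge1$ we have $\E\varepsilon_j\le17G/\sqrt{n_{j-1}}$.
\end{lem}

\begin{proof}
See Appendix A.
\end{proof}

\subsection{Performance Analysis of GPP}

\begin{thm}[Performance of GPP]\label{thm:main}
Consider any plant as in Section \ref{sec:model}, with i.i.d.\ states and at most $d$ types of materials per product. Fix an integer $b\ge1$, and suppose that $0\le Q_m(0)\le(b+2)\Delta_m-2$ for all $m$. Then GPP has the following properties.

(a) For all $m$ and $t$ we have $0\le Q_m(t)\le(b+2)\Delta_m-2$, and all demands for offered products are met.

(b) For all $t\ge1$,
\[
\frac1t\sum_{\tau=0}^{t-1}\E\phi(\tau)\ge e^{-\Gamma_d/b}\opt-C\Big(\frac1{\sqrt t}+\frac bt\Big),
\]
where $\Gamma_d$ is defined in (\ref{eq:params}) and $C$ is bounded by a fixed polynomial in $\sum_m\Delta_m^2$.

(c) With probability 1,
\[
\liminf_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\phi(\tau)\ge e^{-\Gamma_d/b}\opt .
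\]
\end{thm}

Taking $b=\lceil\Gamma_d/\epsilon\rceil$ gives time average profit at least $(1-\epsilon)\opt$ with buffers of size at most $(\Gamma_d/\epsilon+3)\Delta_m$. For a fixed plant, the transient term in (b) is $O(\epsilon)$ once $t\ge1/\epsilon^2$. The plant may start empty.

\begin{proof}
Part (a) is Lemma \ref{lem:queue}.

For (b), we bound the expected shortfall relative to $e^{-\Gamma_d/b}\opt$ per slot. Let $t_0$ be the first slot of the first frame $j\ge1$ with $n_j\ge b^2$. Then $t_0\le2b^2$. Slot $0$ contributes at most $\opt\le G$. Sum (\ref{eq:crude}) over the slots $1\le\tau<\min[t,t_0]$. The drift terms telescope across frames, because $J_0$ does not depend on the rule. By Lemma \ref{lem:learn} and $1-\rho\le\ln(1/\sigma)/b$, these slots contribute at most
\[
Cb+C\sqrt{t_0}+4G^2(1-\rho)t_0\le Cb .
\]

Now take a frame $j$ that starts at or after $t_0$ and before $t$, so that $b^2\le n_j\le t$. Its function $J$ is fixed when the frame starts. Sum (\ref{eq:main}) over the slots of this frame that precede $t$. They contribute at most $Cb+n_j\E\varepsilon_j\le C\sqrt{n_j}$. The sum over these frames is at most $C\sqrt t$, which proves (b).

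For (c), the errors $\varepsilon_j$ are non-negative and have summable expectations. So $\varepsilon_j\to0$ with probability 1. Let $\xi(t)=\phi(t)+J(Q(t+1))-J(Q(t))$, where $J$ is the function for the frame that contains $t$. These variables are uniformly bounded. By the strong law for martingale differences, the time average of $\xi(t)-\E_t\xi(t)$ tends to $0$ with probability 1. By (\ref{eq:main}), the time average of $\xi(t)$ then has lower limit at least $e^{-\Gamma_d/b}\opt$. Finally, the $J$ terms telescope within each frame, so they contribute only $O(\log t)$ to the sum over the first $t$ slots.
\end{proof}

\subsection{On the Need for Memory}

JPP is a fixed deterministic function of $(Q(t),\omega(t))$. No policy of that form with buffer size $b$ can guarantee a positive fraction of $\opt$ on all plants without knowing the distribution.

To see this, take one material and numbers $0<x_1<p_1<\cdots<x_n<p_n\le1$ with $n>4^{b+1}$. In state $S_i$, one unit is available at cost $x_i$. In state $C_i$, one customer wants product $i$, which uses one unit and has the single price $p_i$. Each index $i$ determines two subsets of $\{0,\ldots,b\}$: the inventory levels at which the policy buys in $S_i$, and those at which it sells in $C_i$. Two indices $i<j$ have the same pair of subsets. The policy must trade at a positive rate when the state is uniform on $\{S_i,C_i\}$. It then trades at the same rate, and at a loss, when the state is uniform on $\{S_j,C_i\}$.

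\section{Limits on All Policies}\label{sec:lower}

For a plant with $\opt>0$, the \emph{efficiency} of a policy is $\limsup_t\frac1t\sum_{\tau<t}\E\phi(\tau)$ divided by $\opt$. For each plant, take the supremum of the efficiency over all causal policies that keep every $Q_m(t)$ in $[0,b]$. These policies may know the distribution. Let $r^*(b,d)$ be the infimum of this supremum over all plants with unit flows and at most $d$ types of materials per product.

\begin{thm}[The Optimal Worst-Case Tradeoff]\label{thm:sharp}
There is an absolute constant $C_0$ such that, for all integers $b\ge1$ and $d\ge3$,
\[
\ln d-C_0\ln\ln d\ \le\ b\ln\frac1{r^*(b,d)}\ \le\ \ln d+\ln(2+\ln d)+2 .
\]
\end{thm}

The upper bound is Theorem \ref{thm:main}. For the lower bound we may assume that $d$ exceeds an absolute constant, by enlarging $C_0$. We use one construction for $b\le d^3$ and another for $b>d^3$. The constants in $O(\cdot)$ in these two proofs are absolute.

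Both constructions have the following form. Each product is a set of $n\le d$ materials and uses one unit of each. Every material belongs to the same number of products. All products have the single price $1$, and all costs are zero. Exactly one event occurs on each slot. With probability $n/(n+1)$, one unit of a uniformly random material is available. With probability $1/(n+1)$, one customer requests a uniformly random product.

Such a plant has unit flows, and the supply of each material equals its demand on average. Thus $\opt=1/(n+1)$, and the efficiency of a policy is the long-run fraction of customers that it serves.

We use the standard Chernoff bounds. A sum of independent $[0,1]$ variables with total mean $\nu$ exceeds $(1+\tau)\nu$ with probability at most $e^{-\tau^2\nu/3}$, for $0<\tau\le1$, and the same bound holds for falling below $(1-\tau)\nu$. These bounds also hold for sampling without replacement, by \cite[Theorem 4]{Hoeffding}.

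\subsection{Small and Moderate Buffers}

\begin{proof}[Proof of Theorem \ref{thm:sharp} for $b\le d^3$]
Take $M=d^4$ and $n=d$, and let every set of $d$ materials be a product. Put
\[
L=\ln d,\qquad \Theta=d/L^5,\qquad z=\Theta^{-1/b}.
\]
Then $z\ge1/\Theta\ge1/d$ and $1-z\ge(1-1/\Theta)/b\ge1/(2d^3)$. Define
\begin{equation}\label{eq:Phi}
\Phi(q)=\ln\sum_mz^{q_m},\qquad y_m=\frac{z^{Q_m(t)}}{\sum_iz^{Q_i(t)}} .
\end{equation}
The weights $y_m$ sum to $1$ and are at most $\Theta/M$. Let $\xi=(1-z)/d$.

Since $(1-z)y_m\le\xi$, a purchase of material $m$ changes $\Phi$ by at least
\[
\ln(1-(1-z)y_m)\ge-\frac{(1-z)y_m}{1-\xi}.
\]
For a product $S$, put $y(S)=\sum_{m\in S}y_m$. Then $(1/z-1)y(S)\le(1-z)d\Theta^2/M\le\xi$. So a sale of $S$ changes $\Phi$ by
\[
\ln\big(1+(1/z-1)y(S)\big)\ge(1-\xi)(1/z-1)y(S).
\]

On a slot with a customer for $S$, let $U=My(S)/d$, and let $I$ be the indicator that the customer is served. By causality, $S$ is uniform given $Q(t)$. Hence $U$ has mean $1$ and lies in $[0,\Theta]$. Moreover, $dU/\Theta$ is a sum of $d$ numbers in $[0,1]$ drawn without replacement, with mean $L^5$. Therefore
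\begin{equation}\label{eq:conc}
\Pr[\,|U-1|>1/L\,]\le\zeta:=2e^{-L^3/3}.
\end{equation}

Let $\avg{\cdot}$ denote the limiting time average of the expectation given that a customer arrives. We take limits along a subsequence on which $\avg I$ equals the efficiency $r$ and $\avg{UI}$ exists. As $\Phi$ is bounded, its time average drift is zero. The two estimates on $\Phi$ give
\[
\frac1{d+1}(1-\xi)\Big(\frac1z-1\Big)\frac dM\avg{UI}\le\frac d{(d+1)M}\cdot\frac{1-z}{1-\xi}.
\]
Thus $\avg{UI}\le z(1-\xi)^{-2}\le z(1+3\xi)$. Combining this with (\ref{eq:conc}) and $\avg U=1$, we obtain
\begin{align*}
(1-1/L)(r-\zeta)&\le\avg{UI}\le z(1+3/d),\\
(1+1/L)(1-r)+\Theta\zeta&\ge\avg{U(1-I)}\ge(1-z)(1-3/d).
\end{align*}
The number $\zeta$ decays faster than any power of $1/d$. So $r\le(1+O(1/L))z$ and $1-r\ge(1-O(1/L))(1-z)$. We may assume $r>0$. For some $\chi=1-O(1/L)$ in $[0,1]$, concavity now gives
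\[
1/r\ge1+\chi(1/z-1)\ge z^{-\chi}.
\]
Hence $b\ln(1/r)\ge\chi\ln\Theta\ge L-5\ln L-O(1)$.
\end{proof}

\subsection{Large Buffers}

When $b$ is very large, a policy rejects so few customers that it could choose them all from the exceptional event in (\ref{eq:conc}). We therefore use a plant with few products. The resulting bound holds even for policies that know the future.

\begin{proof}[Proof of Theorem \ref{thm:sharp} for $b>d^3$]
Choose a prime $n\in[d/2,d]$. The materials are the $n^2$ points of the plane $\mathbb F_n^2$, and the products are its $n^2$ non-vertical lines. Each line has $n$ points, each point is on $n$ lines, and two lines share at most one point.

Let $\overline N$ be the upper tail function of a standard normal variable. Define $L,p,u,T$ by
\[
L=\ln n,\qquad p=L^5/n,\qquad \overline N(u)=p,\qquad T=2b^2/u^2 .
\]
Standard tail estimates give $u^2/2=L-O(\ln L)$. In particular $\sqrt T\ge n^2$.

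Cut time into consecutive windows whose lengths are i.i.d.\ Poisson with mean $n(n+1)T$, independent of everything else. In one window, the number of available units of each material is Poisson with mean $T$. The number $N_k$ of customers for line $k$ is Poisson with mean $T/n$. All these counts are independent.

Let $H_m$ be the demand for material $m$ in the window minus its supply. It has mean $0$ and variance $2T$. Call $m$ \emph{short} if $H_m\ge2b=u\sqrt{2T}$. By the Berry--Esseen theorem, the normal approximation to a difference of independent Poisson variables with total mean at least $T$ has error $O(T^{-1/2})=O(n^{-2})$. Thus
\begin{equation}\label{eq:pshort}
\Pr[m\text{ is short}]=p+O(n^{-2}).
\end{equation}

Call a line \emph{crowded} if it has more than $\bar n=(1+1/L)^2np$ short points. We show that this is very unlikely. Fix a line $k$ and put $h=\sqrt{2T}/L^2$, so that $h\le T/n$. The Chernoff bound for a Poisson variable gives
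\[
\Pr[N_k>T/n+h]\le e^{-2n/(3L^4)} .
\]
For $m\in k$, put $H_m'=H_m-(N_k-T/n)$. These $n$ variables are independent, because no other line contains two points of $k$. Each has mean $0$ and variance between $T$ and $2T$. The normal hazard rate on $[0,u]$ is at most $u+1$, so
\[
\Pr[H_m'\ge2b-h]\le\overline N(u-L^{-2})+O(n^{-2})\le p\,e^{(u+1)/L^2}+O(n^{-2})\le(1+1/L)p .
\]
The probability that more than $\bar n$ of these $n$ events occur is at most $e^{-L^3/3}$. If $N_k\le T/n+h$, then every short point of $k$ has $H'_m\ge2b-h$. Hence line $k$ is crowded with probability at most $2e^{-L^3/3}$.

Call a point \emph{marked} if it is short and lies on no crowded line. By (\ref{eq:pshort}) and a union bound over $n$ lines, each point is marked with probability at least $(1-O(1/L))p$.

The window starts with at most $b$ units of each material. So, under any policy, at least $b$ customers who need a given marked material go unserved. Every line contains at most $\bar n$ marked points, since a crowded line contains none. The number of unserved customers is therefore at least $b/\bar n$ times the number of marked points. This lower bound depends only on the events in the window, and its mean is at least
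\[
\frac b{\bar n}\,n^2p\,(1-O(1/L))=bn\,(1-O(1/L)).
\]
The mean number of customers in a window is $nT$. Apply the strong law of large numbers over the windows, followed by Fatou's lemma. The efficiency $r$ of any policy then satisfies
\[
\ln\frac1r\ge1-r\ge\frac bT(1-O(1/L))=\frac{u^2}{2b}(1-O(1/L))\ge\frac{\ln d-O(\ln\ln d)}b .\qedhere
\]
\end{proof}

Both proofs allow real inventories in $[0,b]$ and fractional purchases. Multiplying all supplies and all $\beta_{mk}$ by an integer $\Delta$ therefore gives the same lower bound for flows of size $\Delta$ and buffers of size $b\Delta$. The linear dependence on $\Delta_m$ in Theorem \ref{thm:main} is thus also necessary.

\subsection{A Single Product}

Consider the construction above with $M=n=d$ and just one product. Each of the $d+1$ events is then equally likely. Here $A_{m,max}=\mu_{m,max}=1$ in the notation of \cite{NH}.

On this plant JPP uses the threshold $\theta=V+d+1$. It buys when $Q_m<\theta$, declines to buy when $Q_m>\theta$, and sells only when $\sum_m(\theta-Q_m)<V$. Fix a common way of breaking ties. Let $\theta'\in[\theta,\theta+1]$ be the smallest integer level at which JPP declines to buy.

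\begin{prop}\label{prop:single}
The following hold on the single-product plant.

(a) JPP, started with every $Q_m(0)=\theta'$, has efficiency at most $1-d/(V+3d)$. Efficiency $1-\epsilon$ thus requires buffers of size at least $d(1/\epsilon-3)$.

(b) Fix $d\ge3$, and let $r_b$ be the best efficiency of a causal policy with buffers of size $b$. Then
\[
\liminf_{b\to\infty}b(1-r_b)\ge\Big(\frac12-\frac1{\ln d}\Big)\ln\frac d{\ln d}.
\]
\end{prop}

\begin{proof}
(a) Put $g_m=\theta'-Q_m\ge0$ and $S=\sum_mg_m$. A sale requires $S<V+d$ and raises $S$ by $d$, so $S\le V+2d$ always. Let $I$ indicate that JPP would serve a customer at the current inventory. The time average mean of $I$ is the efficiency $r$. By flow balance, the time average of $\Pr[g_m>0]$ is also $r$. The drift of $\frac12\sum_mg_m^2$, multiplied by $d+1$, is
\[
I\,(S+d/2)-S+\tfrac12\sum_m1\{g_m>0\}.
\]
Its time average mean is zero. So $dr$ equals the time average mean of $(1-I)S$, which is at most $(1-r)(V+2d)$. Rearranging gives the claim.

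(b) Use (\ref{eq:Phi}) with $z=e^{-\eta}$ and $\eta=b^{-1}\ln(d/\ln d)$. Then $y_m\le1/\ln d$. A sale raises $\Phi$ by exactly $\eta$. A purchase of material $m$ lowers it by at most $(1-z)y_m/(1-(1-z)/\ln d)$. Since the time average drift is zero,
\[
r_b\le\frac{1-z}{\eta\,(1-(1-z)/\ln d)}=1-\eta\Big(\frac12-\frac1{\ln d}\Big)+O(\eta^2).\qedhere
\]
\end{proof}

A single product therefore already forces the factor $\ln d$ in the buffer size. GPP attains this order, while JPP needs a factor $d$.

\section{Conclusions}

With i.i.d.\ states, the storage that an assembly plant needs in order to earn a given fraction of its optimal profit is governed, in the worst case, by the largest number $d$ of material types in one product. For small $\epsilon$ and large $d$, about $(\ln d)/\epsilon$ slots of peak flow suffice for a fraction $1-\epsilon$ on every plant, and some plants need that much. The bound is attained without knowing the distribution, using the same one-slot optimizations as JPP. We leave open the exact second-order term in Theorem \ref{thm:sharp}, and the corresponding law for states that are correlated over time.

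\section*{Appendix A --- Proof of Lemma \ref{lem:learn}}

Consider a frame of length $n$. Let $\omega_0,\ldots,\omega_{n-1}$ be its states. Its vectors satisfy $\lambda_0=0$ and $\lambda_{i+1}=\lambda_i-v(\lambda_i,\omega_i)/\sqrt n$. Write $\varphi(\lambda)$, $v(\lambda)$ and $\gamma(\lambda)$ for the profit, net inflow and gap of $\mathcal R(\lambda)$.

The rule $\mathcal R(\lambda)$ maximizes $\varphi+\lambda\cdot v$ over all rules. Comparing it with an optimal rule that has $v=0$ gives $\varphi(\lambda)+\lambda\cdot v(\lambda)\ge\opt$. Therefore
\[
(\lambda-\lambda^*)\cdot v(\lambda)\ge\gamma(\lambda)\ge0\qquad\text{for all }\lambda\in\mathbb R^M .
\]
The state $\omega_i$ is independent of $\lambda_i$, and $\|v(\lambda_i,\omega_i)\|_2^2\le G$. Expanding the square gives
\[
\E\|\lambda_{i+1}-\lambda^*\|_2^2\le\E\|\lambda_i-\lambda^*\|_2^2-\frac2{\sqrt n}\E\gamma(\lambda_i)+\frac Gn .
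\]
Sum over $i$ and use $\|\lambda^*\|_2^2\le M\le G$ to obtain
\begin{equation}\label{eq:sum}
\E\|\lambda_n-\lambda^*\|_2^2+\frac2{\sqrt n}\sum_{i=0}^{n-1}\E\gamma(\lambda_i)\le2G .
\end{equation}

The uniform mixture of the recorded rules has gap $\bar\gamma=\frac1n\sum_i\gamma(\lambda_i)$ and net inflow $\bar v=\frac1n\sum_iv(\lambda_i)$. By (\ref{eq:sum}), we have $\E\bar\gamma\le G/\sqrt n$ and $\E\|\lambda_n\|_2\le3\sqrt G$. Moreover,
\[
n\bar v=-\sqrt n\,\lambda_n+\sum_{i=0}^{n-1}\big(v(\lambda_i)-v(\lambda_i,\omega_i)\big).
\]
The terms of the last sum are martingale differences, so the sum has expected squared norm at most $nG$. Hence $\E\|\bar v\|_2\le4\sqrt{G/n}$, and $\E\|\bar v\|_1\le4\sqrt{MG/n}\le4G/\sqrt n$. The error $\bar\gamma+4\|\bar v\|_1$ thus has expectation at most $17G/\sqrt n$. \qed

\begin{thebibliography}{99}

\bibitem{BFL} S. Banerjee, D. Freund and T. Lykouris. Pricing and optimization in shared vehicle systems: An approximation framework. \emph{Operations Research}, 2022.

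\bibitem{BKNS} N. Bansal, N. Korula, V. Nagarajan and A. Srinivasan. Solving packing integer programs via randomized rounding with alterations. \emph{Theory of Computing}, 2012.

\bibitem{CCG} N. Cesa-Bianchi, A. Conconi and C. Gentile. On the generalization ability of on-line learning algorithms. \emph{IEEE Transactions on Information Theory}, 2004.

\bibitem{Cohen} I. R. Cohen. Balanced posted prices in stationary two-sided markets. arXiv:2610.31153, 2026.

\bibitem{FSZ} M. Feldman, O. Svensson and R. Zenklusen. Online contention resolution schemes. \emph{Proc.\ SODA}, 2016.

\bibitem{GNT} L. Georgiadis, M. J. Neely and L. Tassiulas. Resource allocation and cross-layer control in wireless networks. \emph{Foundations and Trends in Networking}, 2006.

\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 1963.

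\bibitem{HLH} L. Huang, X. Liu and X. Hao. The power of online learning in stochastic network optimization. arXiv:1404.1592, 2014.

\bibitem{HNlag} L. Huang and M. J. Neely. Delay reduction via Lagrange multipliers in stochastic network optimization. arXiv:0904.3795, 2009.

\bibitem{HNproc} L. Huang and M. J. Neely. Utility optimal scheduling in processing networks. \emph{Performance Evaluation}, 2011.

\bibitem{KQ} Y. Kanoria and P. Qian. Blind dynamic resource allocation in closed networks via mirror backpressure. \emph{Management Science}, 2024.

\bibitem{KSSW} K. Kessel, A. Saberi, A. Shameli and D. Wajc. The stationary prophet inequality problem. \emph{Proc.\ ACM EC}, 2022.

\bibitem{KRTV} T. Kesselheim, K. Radke, A. T\"onnis and B. V\"ocking. Primal beats dual on online packing LPs in the random-order model. \emph{SIAM Journal on Computing}, 2018.

\bibitem{Meijer} M. S. Meijer, D. Schol, W. van Jaarsveld, M. Vlasiou and B. Zwart. Optimization of inventory and capacity in large-scale assembly systems using extreme-value theory. \emph{Stochastic Systems}, 2024.

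\bibitem{NO} A. Nedi\'c and A. Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. \emph{SIAM Journal on Optimization}, 2009.

\bibitem{NH} M. J. Neely and L. Huang. Dynamic product assembly and inventory control for maximum profit. arXiv:1004.0479, 2010.

\end{thebibliography}
\end{document}
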